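\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\bar w}

\begin{document}

\title{The Message Cost of Transaction Routing on Scale-Free Networks under Random Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the round leader of a blockchain is known in advance, a transaction can be routed to it instead of being flooded. We determine how many messages this takes on scale-free networks, up to a factor $1+o(1)$ in the exponent. Each relay censors the transaction independently with a fixed probability $h$. Protocols know the topology, but discover censors only by forwarding to them. On Barab\'asi--Albert networks with $N$ nodes and at least two links per new node, the cost is $(1-h)^{-(1/2+o(1))\ln N/\ln\ln N}$, so polylogarithmic routing is impossible. On Chung--Lu networks with degree exponent $\tau>3$, below the fault rate at which flooding fails, the cost is an explicit power of $N$, with a phase transition that decides whether hubs help. For $2<\tau<3$ it is an explicit power of $\ln N$, and the threshold for logarithmic routing is $h=3-\tau$. Below these costs every protocol fails with high probability. Above them, a protocol without acknowledgments is asymptotically as reliable as flooding. We also find the cost when the largest hubs may not relay.
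\end{abstract}

\section{Introduction}

This paper studies the bandwidth needed to bring a transaction to the round leader of a permissionless blockchain when some relays drop it. Flooding succeeds whenever delivery is possible, but it involves the whole network. Ersoy, Ren, Erkin and Lagendijk \cite{ersoy} observed that flooding can be avoided if the leader is announced before the block is built. Their mechanism sends the transaction along a constant number $N_{con}$ of short paths. On Barab\'asi--Albert (BA) networks \cite{ba} this takes $O(\ell)$ messages, where $\ell=\ln N/\ln\ln N$.

The difficulty is reliability. If each relay fails or censors with probability $h$, they estimate the probability of losing a transaction as $(1-(1-h)^{\ell-1})^{N_{con}}$. This is small at the sizes they simulate, but it tends to one as the network grows. It suggests that about $(1-h)^{-\ell}$ paths are needed. A better mechanism could use acknowledgments, take detours, or steer through hubs, and it is not clear how much this would save.

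We determine the optimum over all such mechanisms. Put $p=1-h$, with $0<h<1$ fixed. There are three results.

1) On BA networks with at least two links per new node, the cost is
\[
p^{-(1/2+o(1))\ell}.
\]
This is the square root of the estimate above, and it exceeds every power of $\ln N$. If only nodes of expected degree $O(N^b)$ may relay, where $0<b\le1/2$, the constant $1/2$ becomes $1-b$.

2) On Chung--Lu (CL) networks with degree exponent $\tau>3$ and branching factor $\nu>1/p$, the cost is $N^{\gamma+o(1)}$, where
\[
\gamma=\min\Big\{\theta,\frac{(\tau-2)\theta}{\tau-1-(\tau-2)\theta}\Big\},\qquad
\theta=\frac{\ln(1/p)}{\ln\nu}.
\]
Hubs lower the exponent exactly when $(\tau-2)\theta<1$.

3) On CL networks with $2<\tau<3$, the cost is $(\ln N)^{\ln p/\ln(\tau-2)+o(1)}$. Logarithmic routing is therefore possible for $h<3-\tau$ and impossible for $h>3-\tau$.

All results concern one transaction and independent faults that cannot be detected in advance. The lower bounds allow full knowledge of the topology and free feedback. The matching mechanisms need no feedback, but they do use the topology, and we do not count the cost of learning it.

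Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:cost} states the main theorem and proves the lower bounds. Section \ref{sec:mech} constructs the mechanisms.

\section{Related Work}\label{sec:related}

Babaioff et al.\ \cite{babaioff} showed that blockchain nodes may prefer not to forward transactions. Ersoy et al.\ \cite{ersoy} combined a fee sharing rule with routing to a known leader. We take their routing problem and fault model. Their simulations grow a BA network from a 50-node random seed, whereas we use the standard seed.

The closest theoretical work is by Angel et al.\ \cite{abow}. They defined local routing in a known graph with random faults, and studied the hypercube, the mesh, the complete graph and a double binary tree. Our protocols are the node-fault version of their local routers. Their lower bound lemma bounds the success probability of all probes across a cut uniformly, and Lemma \ref{lem:charge} is a weighted variant of it. For $\tau>3$ the weights matter, because reaching one hub opens many routes. Our main new step is to bound the total degree that an adaptive protocol can collect.

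Alon et al.\ \cite{alon} studied path finding when the graph itself is unknown. Bafna and Minzer \cite{bafna} obtained efficient fault-tolerant routing on specially constructed networks. The use of hubs for search in power-law networks goes back to \cite{adamic,sarshar}. We know of no earlier matching bounds for routing under faults on scale-free networks.

Short surviving paths are known to exist. A giant component survives every fixed $h<1$ when $\tau\le3$, and survives exactly when $p\nu>1$ in CL networks with $\tau>3$ \cite{robust,bjr}. Our growth estimates and truncated path counts adapt the methods used for distances in \cite{chunglu,diameter,dmm}. Lemma \ref{lem:prune} uses the left-to-right Markov structure of tree percolation, which is due to Benjamini, Pemantle and Peres \cite{bpp}.

\section{Our Network Model and Notations}\label{sec:model}

\noindent\textbf{Network.}
The graph $G$ has nodes $1,\dots,N$. Fix $\tau>2$ and put $\alpha=\tau-2$. Node $v$ has \emph{weight} $w_v=(N/v)^{1/(\tau-1)}$, which is the order of its expected degree.
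\begin{itemize}
\item In a \emph{CL network}, each pair $uv$ is an edge independently with probability $\min\{1,\kappa w_uw_v/N\}$, where $\kappa>0$ is fixed.
\item In a \emph{BA network}, $\tau=3$ and $d\ge2$ is fixed. Node 2 sends $d$ edges to node 1. Each later node sends $d$ edges, one at a time, to older nodes chosen in proportion to their current degrees.
\end{itemize}

\noindent\textbf{Participants.}
The client $s$ and the leader $t$ are distinct uniformly random nodes, and both are correct. Every other node is independently faulty with probability $h$ and correct with probability $p=1-h$. A path is correct if all its nodes are. \emph{Flooding succeeds} if $G$ has a correct $s$--$t$ path.

\noindent\textbf{Protocols.}
A protocol knows $G$, $s$ and $t$, but not the faults. It may be centralized and randomized. Initially only $s$ holds the transaction. Each message goes from a holder to a neighbor. The protocol then learns whether the recipient is correct, and a correct recipient becomes a holder. The protocol stops when it delivers to $t$.

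\noindent\textbf{Degree cap.}
Fix $0<b\le1/(\tau-1)$. Every recipient other than $t$ must have weight at most $N^b$. The largest value of $b$ imposes no restriction.

\noindent\textbf{Routing cost.}
We say that the cost is $M^{1+o(1)}$ if the following hold for every fixed $\varepsilon>0$.
\begin{itemize}
\item Every protocol with at most $M^{1-\varepsilon}$ messages delivers with probability $o(1)$.
\item Some protocol with at most $M^{1+\varepsilon}$ messages delivers with probability at least $\Pr[\text{flooding succeeds}]-o(1)$.
\end{itemize}
Probabilities include the choice of $G$. We write \emph{whp} for ``with probability $1-o(1)$''.

\noindent\textbf{Slots.}
We use the following representation of the BA network \cite[Theorem 2.1]{bbcs}. Let $\psi_1=1$, and let $\psi_u\sim\mathrm{Beta}(d,(2u-3)d)$ be independent for $u\ge2$. Given $\psi$, each node $v\ge2$ has $d$ \emph{slots}. All slots are independent, and a slot of $v$ creates the edge to $u<v$ with probability
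\[
q_{uv}=\psi_u\prod_{u<i<v}(1-\psi_i).
\]
Put $\chi_u=u\psi_u$. The terms of $\sum_{i\ge2}(\ln(1-\psi_i)+1/(2i))$ have means and variances $O(i^{-2})$, so the series converges almost surely. Hence $q_{uv}=\Theta(\chi_uw_uw_v/N)$.

The $\chi_u$ are independent, have bounded moments of every order, and converge in law to a Gamma variable. So, almost surely, $\chi_u\le u^{o(1)}$, $\sum_{u\le n}(1+\chi_u)^2=O(n)$, and the nodes with $\chi_u\ge1/2$ have a positive asymptotic density. We call these nodes \emph{good}.

We fix such a $\psi$, let constants depend on it, and average at the end by bounded convergence. A protocol may use $\psi$, since it can sample $\psi$ given $G$. In a CL network, every node is good and every pair is regarded as a slot.

The remaining notation is as follows.
\begin{itemize}
\item $w(S)$ is the total weight of $S$, and $V_K=\{v:K\le w_v<2K\}$. We have $w(V_K)=\Theta(NK^{-\alpha})$ for $1\le K\le w_1/2$. The nodes of weight at least $K$ have total weight $O(NK^{-\alpha})$.
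\item $\bw_v=\sqrt\kappa\,w_v$ in CL networks, and $\bw_v=C(1+\chi_v)w_v$ with $C$ large in BA networks. Distinct edges need distinct slots, so every set $F$ of pairs satisfies
\begin{equation}\label{eq:prod}
\Pr[F\subseteq E(G)]\le\prod_{uv\in F}\frac{\bw_u\bw_v}{N}.
\end{equation}
In both models,
\begin{equation}\label{eq:class}
\bw_v\le N^{o(1)}w_v,\qquad\sum_{v\in V_K}\bw_v^2=O(NK^{1-\alpha}).
\end{equation}
\item For $\tau>3$, $\nu=\kappa(\tau-1)/(\tau-3)$. The quantity $\sum_v\bw_v^2/N$ is at most $\nu$ and tends to $\nu$.
\item Whp $w_s,w_t,\bw_s,\bw_t\le\ln N$. We fix such $s$ and $t$.
\end{itemize}

\section{The Cost of Routing}\label{sec:cost}

\begin{theorem}\label{thm:main}
Fix $0<h<1$ and $0<b\le1/(\tau-1)$. The routing cost is $(p^{-R})^{1+o(1)}$, where $R$ is as follows.
\begin{enumerate}
\item In CL networks with $2<\tau<3$,
\[R=\frac{\ln\ln N}{\ln(1/\alpha)}.\]
\item In BA networks with $d\ge2$, and in CL networks with $\tau=3$,
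\[R=(1-b)\frac{\ln N}{\ln\ln N}.\]
\item In CL networks with $\tau>3$ and $p\nu>1$, $R=(1-u)\log_\nu N$. Here $\theta=\log_\nu(1/p)$ and
\begin{align*}
k^*&=\frac{1-\theta}{1+\alpha(1-\theta)},\\
u&=\frac{\max\{0,1-\alpha\theta\}}{1-\theta}\,\min\{b,k^*\}.
\end{align*}
Thus the cost is $N^{\theta(1-u)+o(1)}$.
\end{enumerate}
\end{theorem}

Since $k^*<1/(\tau-1)$, the third case without a cap gives the exponent $\gamma$ of the introduction. Comparing each case with $\ln N$ gives the following.

\begin{corollary}
In the networks of Theorem \ref{thm:main}, $O(\ln N)$ messages suffice to match flooding up to $o(1)$ if $h<3-\tau$. If $h>3-\tau$, every protocol with $O(\ln N)$ messages fails whp.
\end{corollary}

This section proves the lower bounds. Section \ref{sec:tools} provides two lemmas, which Sections \ref{sec:low1} and \ref{sec:low2} apply.

\subsection{Counting and Charging Paths}\label{sec:tools}

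Fix a node set $V'$ with $\sum_{v\in V'}\bw_v^2\le\mu N$, where $\mu\ge1$. Fix also a target set $T\subseteq V'$ with $\bw(T)\le W$, a length $L=O(\ln N)$, and a constant $\eta>0$. Put
\[
z_j=W\mu^j\ln^3N.
\]
A \emph{$T$-path} is a path $v_0\dots v_j$ inside $V'$ with $v_0\in T$ and $j\le L$. It \emph{ends} at $v_j$. A position $i\ge1$ on it is \emph{light} if $\bw_{v_i}z_i\le N^{1-\eta}$, and \emph{heavy} otherwise.

\begin{lemma}[Counting Lemma]\label{lem:count}
With probability $1-O(\ln^{-2}N)$, the following hold for every node $v$ and every $1\le j\le L$.
\begin{enumerate}
\item[(a)] At most $O(L)$ $T$-paths of length $j$ end at $v$ and have positions $1,\dots,j$ light.
\item[(b)] In a CL network, at most $O(\ln^3N)(1+\bw_vz_j/N)$ $T$-paths of length $j$ end at $v$ and have positions $1,\dots,j-1$ light.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_j$ be the set of ends of $T$-paths of length $j$. By (\ref{eq:prod}), $\E\,\bw(Z_j)\le W\mu^j$. By Markov's inequality, with probability $1-O(\ln^{-2}N)$,
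\begin{equation}\label{eq:Z}
\bw(Z_j)\le z_j\quad\text{for all }0\le j\le L.
\end{equation}

(a) Build the union $U$ of the counted paths, starting from the single node $v$. If a counted path is not yet inside $U$, take its last edge outside $U$. Follow the path backwards from this edge until it meets $U$ or reaches $v_0$. Add the resulting segment $v_i\dots v_{i'}$ to $U$.

The edges and interior nodes of this segment are new. Its last node is in the old $U$. Its first node is in the old $U$, or else $i=0$ and it is in $T$. Under (\ref{eq:Z}),
\begin{equation}\label{eq:ear}
\bw_{v_i}\le z_i,\qquad\bw_{v_{i'}}\le N^{1-\eta}/z_{i'}.
\end{equation}

Let $\rho=\lceil2/\eta\rceil$. We bound the expected number of sequences of $\rho$ such segments that satisfy (\ref{eq:ear}). Given the earlier segments, $U$ has $O(L)$ nodes. Summing the bound (\ref{eq:prod}) over all choices of the next segment gives at most
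\[
\sum_{i<i'}(|U|+1)z_i\cdot\frac{\mu^{i'-i-1}}{N}\cdot|U|\frac{N^{1-\eta}}{z_{i'}}=O(L^4N^{-\eta}).
\]
The segments have disjoint edges, so these bounds multiply. The probability that such a sequence exists for some $v$ is at most $N^{-1+o(1)}$.

Outside this event, $U$ is complete after fewer than $\rho$ segments. It has $O(L)$ nodes, and its cycle space has dimension less than $\rho$. Two paths with the same ends differ by an element of the cycle space. Hence at most $2^\rho|U|$ paths of $U$ end at $v$.

(b) Let $Z'\subseteq Z_{j-1}$ be the set of ends of the $T$-paths of length $j-1$ that avoid $v$. It is independent of the edges at $v$. If $\bw(Z')\le z_j$, the Chernoff bound shows that $v$ has at most $(1+\bw_vz_j/N)\ln^2N$ neighbors in $Z'$, except with probability $N^{-\omega(1)}$. Take a union bound over $v$ and $j$. For $j=1$ this is the claim. For $j>1$, apply (a) to each of these neighbors.
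\end{proof}

Let $X$ consist of $s$ and all recipients of messages. A path $v_0\dots v_j$ is \emph{used} if each $v_{i-1}$ first receives the transaction from $v_i$. Messages sent back to $s$ are ignored.

\begin{lemma}[Charging Lemma]\label{lem:charge}
Fix $G$ and a family of paths of positive length. Let $\phi(v)$ be the sum of $p^{j-1}$ over its members $v_0\dots v_j$ with $v_j=v$. For every protocol, the expected number of used members is at most $\E\sum_{v\in X}\phi(v)$.
\end{lemma}

\begin{proof}
Consider the moment at which $v_j$ enters $X$. The path can be used only if $v_1,\dots,v_{j-1}$ are still uncontacted, differ from $s$ and $t$, and are correct. The states of uncontacted nodes are independent of the history. So the path is used with probability at most $p^{j-1}\Pr[v_j\in X]$.
\end{proof}

\subsection{Lower Bounds for $\tau\le3$}\label{sec:low1}

We apply Lemma \ref{lem:count} with $T=\{t\}$, $W=\ln N$ and a small $\eta>0$.

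For $\tau=3$, let $V'=\{v:w_v\le N^b\}$. By (\ref{eq:class}) we can take $\mu=C\ln N$. Let $L=\lfloor(1-b-2\eta)\ln N/\ln\ln N\rfloor$. Then $z_L=N^{1-b-2\eta+o(1)}$, so every position is light.

For $\tau<3$, fix $0<a<\alpha$ and put $K_j=(\ln N)^{a^{-j}}$. Consider paths $v_0\dots v_j$ from $t$ with $w_{v_i}\le K_i$ for $i<j$ and $w_{v_j}>K_j$. Their expected number is at most
\[
C^jK_0\Big(\prod_{0<i<j}K_i^{1-\alpha}\Big)K_j^{-\alpha}\le C^jK_j^{a-\alpha}.
\]
Here we used $1-\alpha<1-a$ and $a^j+(1-a)(a+\dots+a^{j-1})=a$. The sum over $j\ge1$ is $o(1)$. So whp
\begin{equation}\label{eq:K}
w_{v_j}\le K_j\quad\text{on every path }v_0\dots v_j\text{ from }t.
\end{equation}
Let $L=\lfloor(1-\eta)\ln\ln N/\ln(1/a)\rfloor$, $V'=\{v:w_v\le K_L\}$ and $\mu=CK_L$. By (\ref{eq:K}), all paths of length at most $L$ from $t$ lie in $V'$. Since $\mu^L=N^{o(1)}$, every position is again light.

In both cases, the expected number of $T$-paths ending at $s$ is at most $L\mu^L\ln^2N/N=o(1)$. Thus whp any delivery uses a $T$-path of length exactly $L$. By Lemmas \ref{lem:count}(a) and \ref{lem:charge}, a protocol with $m$ messages delivers with probability at most
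\[
O\big((m+1)Lp^L\big)+o(1).
\]
The limit of $L/R$ approaches one as $\eta\to0$ and $a\to\alpha$. This proves the lower bounds in the first two cases.

\subsection{Lower Bound for $\tau>3$}\label{sec:low2}

Here a protocol can visit hubs that have many paths to the leader. We apply the same estimate to the leader and to every class of hubs. This bounds the total weight of $X$ in terms of itself.

Let the protocol send $m\le N^{\gamma'}$ messages, where $0<\gamma'<\theta(1-u)$. Choose $y\in(u,1)$ with $\gamma'<\theta(1-y)$. For a given $G$, define
\[
\Phi=\E\sum_{v\in X}\big(1+w_vN^{-y}\big).
\]
We use $O(\ln N)$ target sets $T$, each with an exponent $x>y$ such that $\bw(T)\le W:=N^{1-x}\ln N$. The first is $\{t\}$, with $x=1$. The others are the classes $V_K$ with $K=2^iN^y=N^k\le N^b$ and $i\ge0$, for which $x=\alpha k$.

\begin{lemma}[Hub Lemma]\label{lem:hub}
Fix $\eta>0$. Whp $G$ is such that, for every protocol and each of these target sets,
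\[
\E|X\cap T|\le N^{\eta-\theta(x-y)+o(1)}\,\Phi.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:count} to each target set, with $V'$ the set of all nodes, $\mu=\nu$ and $L=\lceil(x-y)\log_\nu N\rceil$. The expected number of $T$-paths ending at $s$ is at most $N^{-y+o(1)}$. So whp, for all targets at once, the lemma holds and no $T$-path ends at $s$.

Trace the transaction back from a node of $X\cap T$. Stop at the first heavy position, or after $L$ steps if there is none. Different nodes give different used paths. We apply Lemma \ref{lem:charge} to the family of all $T$-paths that are stopped by this rule.

The paths without a heavy position contribute $O(Lp^L)$ to $\phi(v)$. If $v$ is heavy at position $j$, then $1\le N^\eta\bw_vz_j/N$. By Lemma \ref{lem:count}(b), at most $N^{\eta-x+o(1)}w_v\nu^j$ paths stop there. Since $p\nu>1$ and $\nu^L=\Theta(N^{x-y})$,
\begin{align*}
\phi(v)&\le N^{\eta+o(1)}\big(p^L+w_vN^{-x}(p\nu)^L\big)\\
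&=N^{\eta-\theta(x-y)+o(1)}\big(1+w_vN^{-y}\big).\qedhere
\end{align*}
\end{proof}

Put $k_0=\min\{b,k^*\}$ if $\alpha\theta<1$, and $k_0=b$ otherwise. In both cases, $k(1-\alpha\theta)\le u(1-\theta)$ for $0\le k\le k_0$. We split $\Phi$ by weight.

\noindent\textbf{Small nodes.}
Nodes of weight below $N^y$ contribute at most $2(m+1)$.

\noindent\textbf{Intermediate hubs.}
By Lemma \ref{lem:hub}, a class with $y\le k\le k_0$ contributes at most
\[
N^{k-y+\eta-\theta(\alpha k-y)+o(1)}\Phi\le N^{\eta-(1-\theta)(y-u)+o(1)}\Phi.
\]
For small $\eta$, these classes together contribute $o(\Phi)$.

\noindent\textbf{Large hubs.}
Nodes heavier than $N^{k_0}$ may relay only if $\alpha\theta<1$ and $k_0=k^*<b$. In that case $\alpha k^*=(1-\theta)(1-u)$. Even if all of them lie in $X$, they contribute only
\[
O(N^{1-\alpha k^*-y})=O\big(N^{\theta(1-y)-(1-\theta)(y-u)}\big).
\]

Adding the three parts gives $\Phi=O(N^{\theta(1-y)-\zeta})$, where
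\[
\zeta=\min\{\theta(1-y)-\gamma',\,(1-\theta)(y-u)\}>0.
\]
Lemma \ref{lem:hub} with $T=\{t\}$ now bounds the delivery probability by $N^{\eta-\zeta+o(1)}$. Taking $\eta<\zeta$ proves the lower bound in the third case.

\section{Routing Mechanisms}\label{sec:mech}

It suffices to give, for all fixed $\varepsilon,\delta>0$, a protocol with the following two properties. Its expected number of messages is at most $p^{-(1+\varepsilon)R}$, and it fails while flooding succeeds with probability $O(\delta)+o(1)$. Stopping after $p^{-(1+2\varepsilon)R}$ messages then loses only $o(1)$, and we may let $\delta$ tend to zero slowly.

\begin{lemma}[Start Lemma]\label{lem:start}
For every fixed radius, whp the balls around $s$ and $t$ are disjoint trees of total $\bw$-weight $(\ln N)^{O(1)}$. For fixed $A$ and $\delta$, there is $r=O(1)$ such that the following holds with probability $1-O(\delta)-o(1)$. Either flooding fails, or at least $A$ good nodes at distance $r$ from $t$ are joined to $t$ by correct paths of length $r$. The same holds for $s$, possibly with another $r$.
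\end{lemma}

\begin{proof}
The weight bound follows from (\ref{eq:prod}), (\ref{eq:class}) and Markov's inequality, together with (\ref{eq:K}) when $\tau<3$. Among nodes of polylogarithmic $\bw$-weight, each edge has probability at most $(\ln N)^{O(1)}/N$. So the expected number of bounded connected subgraphs on these nodes that contain both terminals, or one terminal and a cycle, is at most $N^{-1+o(1)}$. Double edges count as cycles here.

Take a breadth-first tree from $t$ in $G-s$. Let $Y_j$ count its nodes at depth $j$ whose parent has a correct branch to $t$. Fix a large $A'$. The events ``$0<Y_j\le A'$ and all these $Y_j$ nodes are faulty'' are disjoint. Hence
\[
\sum_j\Pr[0<Y_j\le A']\le h^{-A'},
\]
and some $j\le\lceil h^{-A'}/\delta\rceil$ has $\Pr[0<Y_j\le A']\le\delta$.

If flooding succeeds and the ball is a tree without $s$, then $Y_j>0$. If $Y_j>A'$, then at least $pA'/2$ of these nodes are correct, except with probability $\delta$. For CL networks we take $r=j$.

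In a BA network, each of these nodes has an unexposed slot, because $d\ge2$. The slots land on good nodes independently, with probability bounded away from zero. Whp their ends are distinct nodes at depth $j+1$, and each is correct with probability $p$. So $r=j+1$ works when $A'$ is large enough.
\end{proof}

\subsection{Rendezvous Routing for $\tau\le3$}

The client and the leader each use a tree that leads to a few common hubs. These trees are too large to flood, so we keep only a sample of their branches.

\begin{lemma}[Pruning Lemma]\label{lem:prune}
Consider a tree with a correct root and a set of targets, all at depth $D$. Its other nodes are correct independently with probability $p$. Call a target reached if its branch is correct. For $0<\delta<1$, there is a random set of targets, independent of the faults, with expected size at most $p^{-D}/\delta^2$ and the following property. The probability that some target is reached, but no chosen target is, is at most $2\delta$.
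\end{lemma}

\begin{proof}
Order the targets from left to right. Let $\pi(v)$ be the probability that no earlier target is reached, given that $v$ is reached. Then $\sum_vp^D\pi(v)\le1$. Choose each $v$ independently with probability $\min\{1,\pi(v)/\delta^2\}$. This gives the size bound.

Let $S$ be the sum of $\pi$ over the reached targets. Let $S_v$ be the part of this sum from $v$ onwards. Given that $v$ is reached, the targets before and after $v$ depend on disjoint subtrees. Splitting by the first reached target gives
\begin{align*}
&\Pr[\text{some target is reached},\ S\le\delta]\\
&\quad=\sum_v\pi(v)\Pr[v\text{ is reached},\ S_v\le\delta]\\
&\quad=\E\sum_{v\text{ reached},\ S_v\le\delta}\pi(v)\ \le\ \delta.
\end{align*}
If $S>\delta$, then no reached target is chosen with probability at most $e^{-1/\delta}\le\delta$.
\end{proof}

\noindent\textbf{Growth schedule.}
Fix $0<\eta<b/10$. Take $a=2$ if $\tau=3$, and $\alpha<a<1$ if $\tau<3$. Let $c>0$ be a small constant that depends only on the model and $p$, and let $A$ be large. Put $g_0=A$ and
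\[
g_{j+1}=c\,g_j\sum_{K\in\mathcal K_j}K^{1-\alpha},
\]
where $\mathcal K_j$ is the set of powers of two in $[1,\min\{g_j^{1/a},N^\eta\}]$. For large $A$ we have $g_j\ge2^jA$. Let $D$ be the first index with $g_D\ge N^{1-b+2\eta}$. Then $g_D\le N^{1-b+3\eta}$.

If $\tau=3$, then $|\mathcal K_j|\ge\eta\log_2g_j\ge\eta j$ for $j<D$. So $g_{j+1}\ge c\eta jg_j$, and Stirling's formula gives
\begin{equation}\label{eq:D1}
D\le(1-b+2\eta+o(1))\ln N/\ln\ln N.
\end{equation}
If $\tau<3$, then $1+(1-\alpha)/a>1/a$. So $g_{j+1}\ge g_j^{1/a}$ while $g_j^{1/a}\le N^\eta$. Each later step gains a fixed power of $N$, and therefore
\begin{equation}\label{eq:D2}
D\le\ln\ln N/\ln(1/a)+O(1).
\end{equation}

\noindent\textbf{The trees.}
The tree of $t$ is built in $G-s$ without looking at the faults. Its levels $0,\dots,r$ are the ball of Lemma \ref{lem:start}. For $0\le j<D$, level $r+j+1$ consists of all new nodes in $\bigcup_{K\in\mathcal K_j}V_K$ that have a neighbor at level $r+j$. Each takes the neighbor with the smallest label as its parent. The tree of $s$ is defined in the same way.

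Fix $A$ good nodes of $V_{N^{b-\eta}}$, and call them \emph{rendezvous nodes}.

\begin{lemma}[Growth Lemma]\label{lem:growth}
With probability $1-O(\delta)-o(1)$, either flooding fails, or each rendezvous node is adjacent to a node at level $r+D$ whose branch to $t$ is correct.
\end{lemma}

\begin{proof}
We first bound the weight of the whole tree. Count the paths whose first $r$ nodes have polylogarithmic $\bw$-weight and whose later nodes follow the schedule. By (\ref{eq:prod}) and (\ref{eq:class}), those of length $r+j$ have ends of expected total $\bw$-weight at most $N^{o(1)}(C/c)^jg_j$. Since $D=o(\ln N)$, whp
\begin{equation}\label{eq:tree}
\bw(\text{tree})\le N^{1-b+4\eta}.
\end{equation}

Now build the tree level by level, and stop if (\ref{eq:tree}) fails. At each step, expose only the edges between the current level and the eligible new nodes, and the states of the nodes that join. Unexposed slots remain independent. In a BA network, a slot of a current or eligible node is conditioned only on avoiding some earlier nodes of the tree. By (\ref{eq:tree}), this changes its other probabilities by a factor $1+o(1)$.

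Call a node of the current level \emph{live} if it is good, has a correct branch, and has only one exposed edge. In a BA network, a live node has an unexposed slot. We show by induction that the set $F$ of live nodes at level $r+j$ has $w(F)\ge g_j$. Lemma \ref{lem:start} gives the case $j=0$, unless flooding fails.

Let $K\in\mathcal K_j$. By (\ref{eq:tree}), the good new nodes of $V_K$ have weight $\Omega(NK^{-\alpha})$. For such a node $v$ and each $f\in F$, some unexposed slot creates $fv$ with probability $\Omega(w_fw_v/N)$. As $w(F)w_v=o(N)$, the node $v$ is correct and adjacent to $F$ with probability $\Omega(w(F)w_v/N)$. The number of such nodes thus has mean
\[
Q=\Omega(g_jK^{-\alpha})=\Omega(g_j^{1-\alpha/a}).
\]
A slot creates at most one edge, so these events have nonpositive covariances for different $v$. The variance is therefore at most $Q$.

By (\ref{eq:tree}), the expected number of edges between $v$ and the whole current level is at most $N^{-\eta}$. Hence, in expectation, only $O(QN^{-\eta})$ of the counted nodes have a second edge to that level. All the others are live. By the inequalities of Chebyshev and Markov, at least $Q/2$ nodes of $V_K$ are live, except with probability $O(1/Q+N^{-\eta})$.

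Summing their weights over $K$ gives at least $g_{j+1}$ if $c$ is small enough. This choice of $c$ does not depend on $A$. The total failure probability is
\[
\sum_jO\big(g_j^{\alpha/a-1}\ln g_j\big)+o(1),
\]
which is at most $\delta+o(1)$ for large $A$.

Finally, a rendezvous node has no edge to the last live set with probability at most $\exp(-\Omega(g_DN^{b-\eta}/N))=o(1)$.
\end{proof}

\noindent\textbf{The mechanism.}
\begin{enumerate}
\item For each tree and each rendezvous node, take its neighbors in the last level as targets. Choose branches by Lemma \ref{lem:prune}, with parameter $\delta/A$.
\item The client sends the transaction along its chosen branches to the rendezvous nodes.
\item Each correct rendezvous node that receives it sends it along its chosen branches to the leader.
\end{enumerate}

Whp all these routes respect the degree cap. Some rendezvous node is correct with probability $1-h^A$. By Lemmas \ref{lem:prune} and \ref{lem:growth}, the mechanism fails while flooding succeeds with probability $O(\delta)+o(1)$. It sends $O(Dp^{-D})$ messages in expectation. By (\ref{eq:D1}) and (\ref{eq:D2}), taking $\eta$ small, and $a$ close to $\alpha$ when $\tau<3$, proves the upper bounds in the first two cases.

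\subsection{Hub Routing for $\tau>3$}

Here the transaction first spreads among hubs of one size. Each hub that receives it then tries all short paths to the leader.

Fix $0<k<\min\{b,k^*\}$. Put $H=V_{N^k}$ and $n=\theta(1-\alpha k)>0$. The mechanism will reach about $N^n$ hubs. The condition $k<k^*$ is equivalent to
\begin{equation}\label{eq:room}
n+k+\alpha k<1.
\end{equation}
Take an integer $J$ so large that $\eta=n/J<k$, and put $\Lambda(x)=\lceil(x+\eta^2)\log_{p\nu}N\rceil$. Define
\begin{align*}
L_0&=\Lambda(\alpha k+\eta),\\
L_i&=\Lambda((\alpha-1)k+\eta)\qquad(0<i<J),\\
L_J&=\Lambda(1-n-k).
\end{align*}

\noindent\textbf{The mechanism.}
A \emph{route of stage $i$} is a path from $s$ that respects the cap and is divided into segments $0,\dots,i$ of lengths at most $L_0,\dots,L_i$. Segments before the $J$-th end in $H$, and segment $J$ ends at $t$. For $i=0,\dots,J$, consider every route of stage $i$ whose earlier segments have been traversed. Forward the transaction along its last segment until a fault is met. We call this an \emph{attempt}.

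\noindent\textbf{Cost.}
We count attempts by (\ref{eq:prod}). An ordinary interior node contributes a factor of at most $\nu$, and a junction in $H$ contributes $O(N^{-(\alpha-1)k})$. An end in $H$ contributes $O(N^{-\alpha k})$, and an end at $t$ contributes $N^{-1+o(1)}$. Each relay on an earlier segment also contributes $p$. So for $i<J$, the expected number of attempts at stage $i$ is at most
\begin{multline*}
N^{o(1)}p^{-L_i}(p\nu)^{L_0+\dots+L_i}N^{-i(\alpha-1)k-\alpha k}\\
\le p^{-L_i}N^{(i+1)\eta+O(\eta)}.
\end{multline*}
The same calculation gives $p^{-L_J}N^{O(\eta)}$ at stage $J$. The constants in $O(\eta)$ do not depend on $J$, because $J\eta^2\le\eta$.

Put $\sigma=\theta/(1-\theta)$, so that $p^{-\Lambda(x)}=N^{\sigma x+O(\eta)}$. Up to $O(\eta)$, the exponents of the first, middle and last stages are at most
\[
\sigma\alpha k,\qquad n+\sigma(\alpha-1)k,\qquad\sigma(1-n-k).
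\]
The first is smaller than the last by (\ref{eq:room}). By the choice of $n$, the other two both equal
\begin{equation}\label{eq:exp}
\theta\Big(1-k\,\frac{1-\alpha\theta}{1-\theta}\Big).
\end{equation}
Each attempt takes $O(\ln N)$ messages.

\noindent\textbf{Delivery.}
It remains to find a correct route of stage $J$. Choose $1<\lambda<p\nu$ such that $\lambda^{\Lambda(x)}\ge N^{x+\eta^2/2}$ for all $0\le x\le1$. Let $V^\circ$ be the set of correct nodes of weight at most $B$. For a large constant $B$, the quantity $\kappa\sum_{v\in V^\circ}w_v^2/N$ tends in probability to a limit above $\lambda$.

We grow disjoint generations from the sets given by Lemma \ref{lem:start}. Each step exposes only edges between the current generation and unused nodes. Suppose that the generation has weight $z=o(N)$ and that $o(N)$ nodes are used. Each unused $v\in V^\circ$ is adjacent to it independently, with probability $(1-o(1))\kappa zw_v/N$. By the Chernoff bound, these neighbors have weight at least $\lambda z$, except with probability $e^{-\Omega(z)}$. We keep a subset of weight between $\lambda z$ and $\lambda z+B$. The initial weights are at least $A$, so for large $A$ the failure probabilities of all steps below sum to at most $\delta+o(1)$.

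On the client's side, do the following for $i=1,\dots,J$. Grow until the weight first reaches $N^{\alpha k+i\eta}\ln N$, and then take one step into $H$. By (\ref{eq:room}), we have $zN^k=o(N)$, and only $o(|H|)$ hubs are used. So the expected number of adjacent correct unused hubs is $\Theta(N^{i\eta}\ln N)$. Whp we can keep $\lceil N^{i\eta}\rceil$ of them, with weight $\Theta(N^{i\eta+k})$. By the choice of $\lambda$, this takes at most $L_{i-1}$ steps, including the initial ball when $i=1$.

The last generation of hubs has weight $\Theta(N^{n+k})$. Grow it to weight $N^{1-\eta}$, and grow the leader's side to weight $N^\eta\ln N$. The pairs between the two final generations are unexposed, and whp one of them is an edge. The last segment has length at most
\[
\log_\lambda(N^{1-n-k}\ln N)+O(1)\le L_J.
\]
Thus, with probability $1-O(\delta)-o(1)$, either flooding fails or the mechanism delivers.

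Take $J$ large. Take $k$ close to $\min\{b,k^*\}$ if $\alpha\theta<1$, and close to zero otherwise. Then (\ref{eq:exp}) approaches $\theta(1-u)$. This completes the proof of Theorem \ref{thm:main}.

\subsection{Discussion}

\noindent\textbf{When hubs help.}
The transition at $\alpha\theta=1$ has an informal explanation. A hub of weight $K$ is about $\alpha\log_\nu K$ steps from a typical node, so reaching one takes about $K^{\alpha\theta}$ attempts. It then offers $K$ new directions. The detour pays when $K>K^{\alpha\theta}$.

\noindent\textbf{The price of decentralization.}
In BA networks, the square-root saving depends on the largest hubs. As $b$ decreases to zero, the cost approaches $p^{-\ell}$, the cost suggested by independent repetition. For $\tau>3$, nodes heavier than $N^{k^*}$ do not improve the exponent. For $\tau<3$, the exponent does not depend on $b$.

\noindent\textbf{Consequence for fees.}
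Suppose that every message costs its sender one unit, and that the fee must cover the expected total cost. By Markov's inequality and Theorem \ref{thm:main}, any delivery probability bounded away from zero requires a fee of at least $p^{-(1-o(1))R}$. This holds however the fee is shared.

\section{Conclusion}

We determined the cost of routing to a known leader under independent censorship, to first order in the exponent, on BA networks and on power-law CL networks where flooding can succeed. The cost is polylogarithmic for $2<\tau<3$ and polynomial for $\tau>3$. BA networks lie strictly between the two.

\noindent\textbf{Future work and open questions.}
Our mechanisms compute their routes from the whole topology. It is open whether the same costs can be reached with only the information gathered during the leader's announcement. We also leave open the case $h=3-\tau$ of logarithmic routing, and the savings available when the same nodes censor many transactions.

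\end{document}
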